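# Adaptive Preconditioning with Soft Cutting Planes: Convergence Beyond Momentum Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization under matrix Hölder smoothness, the setting in which AdaGrad and One-sided Shampoo are known to admit Nesterov acceleration. The best existing rate depends on the largest eigenvalue of an operator built from the solution. We show that, in the smoothness term, this eigenvalue can be replaced by the average of the $k$ largest ones, for any $k$ up to the number $K$ of gradient calls. The price is logarithmic factors and a factor $\sqrt k$ in the noise term. Our algorithm attains the best $k$ automatically, needs no smoothness or noise parameters, and tolerates heavy tails. With exact gradients and full-matrix preconditioning, the rate improves from $K^{-(1+3\nu)/2}$ to $\tilde{\mathcal O}(K^{-(1+2\nu)})$, which is $\tilde{\mathcal O}(K^{-3})$ for smooth functions. We prove a matching lower bound for deterministic methods. The same exponent holds for diagonal and Shampoo-type preconditioning when the solution is sparse or has low rank.

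## 1 Introduction

Preconditioned methods such as AdaGrad (Duchi et al., 2011) and ASGO/One-sided Shampoo (An et al., 2025; Xie et al., 2025a) exploit curvature and noise that are spread unevenly over the directions of the space. The assumptions that model this unevenness are now standard. We ask how fast one can converge under them. The problem is

$$\min_{x\in\mathcal X}f(x),\tag{1}$$

where $f$ is a real-valued convex function on a finite-dimensional Euclidean space $\mathcal X$, with a minimizer $x^*$. We write $\Delta(x)=f(x)-f(x^*)$.

### 1.1 Baseline: Accelerated SGD with Preconditioning

Following Gupta et al. (2017), a method is specified by a space $\mathcal H$ of preconditioners, which induces a norm $\mathcal R(\cdot)$. Let $R\ge\mathcal R(x^*)$. Let $\nu$ be the Hölder exponent, and let $\Lambda$ and $\sigma$ be the traces of the smoothness and noise operators (see Section 2). Kovalev (2025, Theorem 2) proved the rate

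$$\mathbb E\,\Delta(\hat x)\lesssim\frac{\Lambda R^{1+\nu}}{K^{(1+3\nu)/2}}+\frac{\sigma R}{\sqrt K}+\frac{\delta R\dim\mathcal X}{K^2}\tag{2}$$

up to a logarithmic factor, provided that both operators commute with $\mathcal H$. Here $\delta>0$ is a small regularization parameter. Xie et al. (2025b) dispensed with commutativity for smooth functions. Building on Jiang et al. (2026), Kovalev (2026, Theorem 5) then obtained (2) for all $\nu$ without commutativity, logarithms or projections. This is the best guarantee that we know of in this setting.

### 1.2 Beyond the Accelerated Rate

The exponents in (2) match the classical Euclidean lower bounds. However, the classical hard instances have equal curvature in about $K$ directions. A bound on the trace allows this only if the curvature is of order $1/K$. For quadratics one can profit from this observation by removing the leading eigenspace of the Hessian (Liu et al., 2023). A general convex function has no fixed Hessian, and may have none at all. This leads to two questions.

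> **Q1.** *Can the rate (2) be improved polynomially under the same assumptions?*
>
> **Q2.** *Can this be done from stochastic gradients alone, with no more prior knowledge than AdaGrad needs?*

### 1.3 Contributions and Related Work

We answer both questions positively.

**(i)** In Section 3 we construct an online algorithm that combines AdaGrad-type preconditioning with soft cutting planes. Its truncated regret depends on a quantity $\mathcal R_k(x^*)\le\min\{\mathcal R(x^*),\|x^*\|/\sqrt k\}$.

**(ii)** In Section 4 we accelerate it. Given only $\mathcal H$, $R$ and $K$, the resulting method satisfies

$$\mathbb E\,\Delta(\hat x)\le\tilde{\mathcal O}\left(\min_{1\le k\le K}\left\{\frac{\Lambda\max\{\mathcal R_k(x^*),R/\sqrt K\}^{1+\nu}}{K^{(1+3\nu)/2}}+\sigma R\Big(\frac kK\Big)^{1-1/p}\right\}\right)$$

when the noise has a moment of order $p\in(1,2]$ (Theorem 2). The case $k=1$, $p=2$ recovers (2) up to logarithms. A variant is never worse than (2) by more than a constant factor (Corollary 1).

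**(iii)** We show that, for deterministic methods with exact gradients, the new rate is optimal up to logarithms (Theorem 3).

These results concern the number of gradient calls. Each iteration solves a convex program with $\mathcal O((\dim\mathcal X)^2)$ variables, and the constants are large, so we do not propose the method as a practical optimizer. Like Kovalev (2025), we treat an unconstrained minimizer, whereas Kovalev (2026) also covers minimization over a ball.

**Hessians with small trace.** Liu et al. (2023) obtain the complexity exponent $1/3$ for quadratics with bounded trace. For convex functions with a Lipschitz Hessian they obtain $\tilde{\mathcal O}(\epsilon^{-3/7})$ with exact gradients. We obtain $\tilde{\mathcal O}(\epsilon^{-1/3})$ with no regularity of the Hessian. The assumptions are not nested: they bound the trace pointwise, while matrix smoothness requires one dominating operator.

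**Cutting planes.** Lemma 4 below is a soft version of the volume argument for the method of inscribed ellipsoids (Tarasov et al., 1988), from which we take the idea of averaging two ellipsoids and stretching the result. Bubeck and Lee (2016) combined cutting-plane centers with gradient methods while keeping the classical rates. Stochastic cutting-plane methods were analyzed by Marsden et al. (2025) and Tyurin et al. (2026), whose bounds grow at least linearly in the dimension.

**Other borrowed ideas.** Our surrogate loss and Gaussian regularizer are modeled on MetaGrad (van Erven and Koolen, 2016) and its exponential-weights form (van der Hoeven et al., 2018). We also use:

- a matrix form of the gradient clipping of Cutkosky (2019);
- linear coupling (Allen-Zhu and Orecchia, 2017), with a coefficient search in the spirit of Monteiro and Svaiter (2013);
- accumulated gradient differences (Kavis et al., 2019), paid for by Bregman divergences as in Kovalev (2026);
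- the observation that AdaGrad-type regret bounds survive heavy tails (Liu, 2025).

## 2 Preliminaries

**Notation.** $\mathbb S\supset\mathbb S_+\supset\mathbb S_{++}$ are the self-adjoint, positive semidefinite and positive definite operators. We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A\mathbf B)$ on $\mathbb S$, $\|x\|_{\mathbf B}^2=\langle x,\mathbf Bx\rangle$, and $xx^\top$ for the operator $y\mapsto\langle x,y\rangle x$. The symbol $\lesssim$ hides absolute constants only, and $\tilde{\mathcal O}$ also hides powers of $\ln K$.

### 2.1 Preconditioning Framework

Let $\mathcal H\subset\mathbb S$ be a linear subspace and $\Pi$ the orthogonal projection onto it. We use the assumption of Kovalev (2025).

**Assumption 1.** $\Pi(\mathbb S_{++})\subset\mathbb S_{++}$. Applying any real function to the eigenvalues of an operator in $\mathcal H$ gives an operator in $\mathcal H$.

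Let $\lambda_1(x)\ge\lambda_2(x)\ge\dots$ be the eigenvalues of $\Pi(xx^\top)$, continued by zeros. Define

$$\mathcal R(x)=\sqrt{\lambda_1(x)},\qquad\mathcal R_k(x)=\Big(\frac1k\sum_{i=1}^k\lambda_i(x)\Big)^{1/2}.$$

The first is the norm behind (2). The second is the quantity that governs our rates. Table 1 gives examples.

**Table 1.** In the two rows for $X\in\mathbb R^{m\times n}$, we take $k=jn$.

| Preconditioner | $\mathcal H$ | $\mathcal R_k(x)^2$ | $\lVert x\rVert^2/\mathcal R(x)^2$ |
|---|---|---|---|
| AdaGrad-Norm | multiples of $\mathbf I$ | $\lVert x\rVert^2/\max\{k,\dim\mathcal X\}$ | $\dim\mathcal X$ |
| AdaGrad | diagonal operators | mean of the $k$ largest $x_i^2$ | at most the number of nonzeros |
| DASGO | $G\mapsto\operatorname{diag}(b)G$ | $\frac1k\times$ sum of the $j$ largest squared row norms | at most $n\times$ number of nonzero rows |
| ASGO/One-sided Shampoo | $G\mapsto BG$, $B=B^\top$ | $\frac1k\times$ sum of the $j$ largest squared singular values | $n\times$ stable rank |
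| Full-matrix AdaGrad | $\mathbb S$ | $\lVert x\rVert^2/k$ | $1$ |

The next two lemmas collect the operator facts that we need. Apart from Lemma 1(iv), they are familiar from the works cited in Section 1.1.

**Lemma 1.** The following statements hold.

- (i) $\mathbf I\in\mathcal H$, and $\Pi$ preserves $\mathbb S_+$ and the trace. For $\mathbf A,\mathbf B\in\mathcal H$ and $\mathbf M\in\mathbb S$, we have $\mathbf{ABA}\in\mathcal H$ and $\Pi(\mathbf{AMA})=\mathbf A\Pi(\mathbf M)\mathbf A$.
- (ii) $\mathcal R$ is a norm, and $|\langle x,\mathbf By\rangle|\le\operatorname{tr}(\mathbf B)\mathcal R(x)\mathcal R(y)$ for $\mathbf B\in\mathcal H\cap\mathbb S_+$.
- (iii) If $\mathbf A\in\mathcal H\cap\mathbb S_{++}$ and $\mathbf A^2\succeq\Pi(gg^\top)$, then $\mathcal R(\mathbf A^{-1}g)\le1$.
- (iv) $\mathcal R_k(x)\le\min\{\mathcal R(x),\|x\|/\sqrt k\}$. If $\mathcal R_k(x)\le\rho$, then $x=u+v$ with $\mathcal R(u)\le\rho$ and $\|v\|^2\le k\rho^2$.

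**Lemma 2.** For $\mathbf M\in\mathbb S_+$ and $\mathbf B\in\mathbb S_{++}$,

$$2\operatorname{tr}\mathbf M^{1/2}\le\operatorname{tr}\mathbf B+\langle\mathbf B^{-1},\mathbf M\rangle.\tag{3}$$

If $\mathbf A,\mathbf B\in\mathbb S_{++}$ and $\mathbf A^2\succeq\mathbf B^2$, then $\mathbf A\succeq\mathbf B$ and

$$\operatorname{tr}(\mathbf A-\mathbf B)\le\langle\mathbf A^{-1},\mathbf A^2-\mathbf B^2\rangle\le2\operatorname{tr}(\mathbf A-\mathbf B).\tag{4}$$

### 2.2 Assumptions on the Objective Function

**Assumption 2.** There are $\nu\in[0,1]$ and $\mathbf L\in\mathcal H\cap\mathbb S_{++}$, with $\Lambda=\operatorname{tr}\mathbf L$, such that for all $x,y$ and $g\in\partial f(x)$,

$$0\le f(y)-f(x)-\langle g,y-x\rangle\le\tfrac1{1+\nu}\Lambda^{\frac{1-\nu}2}\|y-x\|_{\mathbf L}^{1+\nu}.$$

**Assumption 3.** A call to the oracle at $x$ uses fresh randomness and returns $\nabla f(x)+\eta$, where $\nabla f(x)\in\partial f(x)$ and $\mathbb E\eta=0$. There are $p\in(1,2]$ and $\mathbf\Sigma\in\mathcal H\cap\mathbb S_{++}$, with $\sigma=\operatorname{tr}\mathbf\Sigma$, such that $\mathbb E\|\eta\|_{\mathbf\Sigma^{-1}}^p\le\sigma^{p/2}$.

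For $p=2$ these are Assumptions 2 and 3 of Kovalev (2025). We do not assume commutativity. Throughout, $R>0$ is a known bound on $\mathcal R(x^*)$.

Since $0\in\partial f(x^*)$, Assumption 2 and Lemma 1(ii) give $\Delta(x)\le\Lambda\mathcal R(x-x^*)^{1+\nu}$. Convexity gives $\langle\nabla f(x),h\rangle\le\Delta(x+h)$. Hence

$$|\langle\nabla f(x),x'-x''\rangle|\le M:=\Lambda(2^{18}R)^{1+\nu}\quad\text{if }\mathcal R(x),\mathcal R(x'),\mathcal R(x'')\le2^{16}R.\tag{5}$$

Lemma 1(ii) also gives, for any $h$ fixed before the call,

$$|\langle\eta,h\rangle|\le\sqrt\sigma\,\|\eta\|_{\mathbf\Sigma^{-1}}\mathcal R(h),\qquad\mathbb E|\langle\eta,h\rangle|^p\le(\sigma\mathcal R(h))^p.\tag{6}$$

## 3 Online Learning with Preconditioning and Soft Cuts

### 3.1 General Algorithm

Fix $\rho,\theta>0$ and $\mathbf A_0\in\mathcal H\cap\mathbb S_{++}$. In round $t$ the learner announces $z_t$. It then receives $g_t\in\mathcal X$ and $\mathbf A_t\in\mathcal H\cap\mathbb S_{++}$ with

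$$\mathbf A_t^2\succeq\mathbf A_{t-1}^2+\Pi(g_tg_t^\top).\tag{7}$$

Equality in (7) is the usual AdaGrad accumulation.

Let $\operatorname{hub}(y)$ equal $y^2/2$ for $|y|\le1$ and $|y|-1/2$ otherwise. Put $\phi(y)=y+\operatorname{hub}(y)$. We measure the regret of each round through

$$\chi(r)=-\theta\phi(-r/\theta)=\min_{\tau\in[0,2]}\Big\{\tau r+\frac\theta2(\tau-1)^2\Big\}.\tag{8}$$

This function is nondecreasing, equals $r-r^2/(2\theta)$ for $|r|\le\theta$, and equals $\theta/2$ for $r\ge\theta$. Thus, as in a cutting-plane method, all sufficiently deep cuts count the same.

The learner maintains an ellipsoid in $\mathcal X\times\mathcal X$. Its shape is an operator $\mathbf Q\succ0$, and its center $\mu$ lies in

$$\mathcal W=\{(u,v):\mathcal R(u)\le\rho,\ \mathcal R(u+v)\le R\}.$$

With $U$ uniform on $[-1,1]$, define

$$\psi(m,w)=\mathbb E\,\phi(m+wU),\qquad h_t=\tfrac1\theta\big(\mathbf A_{t-1}\mathbf A_t^{-1}g_t,\ g_t\big),\qquad\mathbf C_t=\operatorname{diag}\big(\rho\theta\mathbf A_{t-1}^{-1},\ \rho^2\mathbf I\big),$$

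$$\mathcal K(\mu,\mathbf Q;\mathbf C)=\|\mu\|^2_{\mathbf C^{-1}}+\operatorname{tr}(\mathbf C^{-1}\mathbf Q)-\ln\det(\mathbf C^{-1}\mathbf Q)-2\dim\mathcal X,$$

$$\Phi_t(\mu,\mathbf Q;\mathbf C)=\sum_{i=1}^t\psi\big(\langle h_i,\mu-\mu_i\rangle,\|h_i\|_{\mathbf Q}\big)+65\,\mathcal K(\mu,\mathbf Q;\mathbf C).$$

Here $\mathcal K$ is twice the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(\mu,\mathbf Q)\,\|\,\mathcal N(0,\mathbf C))$. The update is

$$(\mu_t,\mathbf Q_t)=\operatorname*{argmin}_{\mu\in\mathcal W,\ \mathbf Q\succ0}\Phi_{t-1}(\mu,\mathbf Q;\mathbf C_t),\qquad\mu_t=(u_t,v_t),\qquad z_t=u_t+v_t.\tag{9}$$

A minimizer exists because $\mathcal W$ is compact, $\psi\ge-1/2$, and $\mathcal K$ has compact sublevel sets. By Lemma 3(i) below, the problem is strictly convex in $(\mu,\mathbf Q^{1/2})$, so the minimizer is unique.

### 3.2 Regret Bound

We first record the properties of $\psi$. Part (iii) says that distance between two centers can be traded for width.

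**Lemma 3.** On $\mathbb R\times[0,\infty)$ the following hold.

- (i) $\psi$ is convex, and $0\le\psi(m,w')-\psi(m,w)\le(w'^2-w^2)/6$ for $w'\ge w$.
- (ii) If $a=-\psi(m,w)>0$, then $a\le1/2$ and $m^2\ge aw^2/8$.
- (iii) $\psi\Big(\frac{m_1+m_2}2,\sqrt{w_1w_2+\frac{(m_1-m_2)^2}8}\Big)\le\frac12\psi(m_1,w_1)+\frac12\psi(m_2,w_2)$.

From these we deduce that a new cut through the center never lowers the optimal value, however large $h_t$ is.

**Lemma 4.** For every $t\ge1$, we have $\min\Phi_t(\cdot,\cdot\,;\mathbf C_t)\ge\min\Phi_{t-1}(\cdot,\cdot\,;\mathbf C_t)$, where both minima are over $\mu\in\mathcal W$ and $\mathbf Q\succ0$.

Comparing the optimal value with its value at an ellipsoid around the comparator gives the regret bound.

**Theorem 1.** Under Assumption 1 and (7), for all $n,k\ge1$ and all $x$ with $\mathcal R(x)\le R$ and $\mathcal R_k(x)\le\rho$,

$$\sum_{t=1}^n\chi(\langle g_t,z_t-x\rangle)\le65k\theta+135\rho\operatorname{tr}\mathbf A_n.$$

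The ordinary regret of AdaGrad is of order $R\operatorname{tr}\mathbf A_n$. Truncation lets us replace $R$ by $\rho$ at the additive cost $k\theta$.

## 4 Soft Cuts with Acceleration

### 4.1 One Accelerated Stage

The usual analysis of momentum needs a bound on the untruncated regret. We avoid this by choosing the momentum coefficient to match the slope of $\chi$. Fix integers $N\ge2^{19}$ and $J\ge1$, and let $\alpha=16/N$.

**Procedure Search$(y,z)$.** Let $x(\tau)=(y+\alpha\tau z)/(1+\alpha\tau)$. To evaluate a point $\tau\in[0,2]$, draw one stochastic gradient $g$ at $x(\tau)$ and store $F(\tau)=\langle g,z-x(\tau)\rangle+\theta(\tau-1)$.

1. If $F(0)\ge0$, return the point mass at $0$.
2. Otherwise, if $F(2)\le0$, return the point mass at $2$.
3. Otherwise, bisect $[0,2]$ a total of $J$ times, keeping endpoints with $F(\tau^-)<0\le F(\tau^+)$. Return the distribution $\pi$ on $\{\tau^-,\tau^+\}$ with $\sum_\tau\pi(\tau)F(\tau)=0$.

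**Algorithm 1: Stage$(y_0,\rho,\theta)$.** Set $\gamma=270\alpha\rho$ and $\mathbf A_0=\frac{\theta}{\rho\dim\mathcal X}\mathbf I$. For $t=1,\dots,N$:

1. Compute $z_t$ by (9), and let $\pi_t=\mathrm{Search}(y_{t-1},z_t)$, with search points $x_t(\tau)$.
2. Set $x_t=\sum_\tau\pi_t(\tau)x_t(\tau)$. Let $g_t$ be the $\pi_t$-average of fresh stochastic gradients at the points $x_t(\tau)$.
3. Set $\hat{\mathbf A}_t=(\mathbf A_{t-1}^2+\Pi(g_tg_t^\top))^{1/2}$, $q_t=\hat{\mathbf A}_t^{-1}g_t$, and $y_t=x_t-\gamma q_t$.
4. Draw a stochastic gradient $\tilde g_t$ at $y_t$. Set $d_t=\tilde g_t-g_t$ and $\mathbf A_t=(\hat{\mathbf A}_t^2+\Pi(d_td_t^\top))^{1/2}$.

Output $\bar x=\frac1N\sum_{t=1}^Nx_t$.

A stage makes at most $(J+5)N$ calls. We always run it with $\rho\le R$ and $\mathcal R(y_0)\le2^{15}R$, and Lemmas 5–7 assume this together with Assumptions 1–3. Since $\mathcal R(z_t)\le R$, $\mathcal R(q_t)\le1$ and $N\gamma\le4320R$, all points of the stage have $\mathcal R$-norm at most $2^{16}R$. Hence (5) applies.

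Let $\bar\tau_t$, $\bar\Delta_t$, $\bar g_t$ and $\bar e_t$ be the $\pi_t$-averages of $\tau$, of $\Delta(x_t(\tau))$, of $\nabla f(x_t(\tau))$, and of the noise in the stored value $F(\tau)$. Put

$$r_t=\langle\bar g_t,z_t-x^*\rangle,\qquad\eta_t=g_t-\bar g_t,\qquad\tilde\eta_t=\tilde g_t-\nabla f(y_t),\qquad\omega(e)=\min\{e^2/\theta,\,2|e|\}.$$

The search makes the truncated regret control the momentum step.

**Lemma 5.** Let $P_t=\min\{\bar\Delta_t/2,\ \theta/32\}+\frac\theta4(\bar\tau_t-1)^2$. Then

$$\frac{\bar\Delta_t-\Delta(y_{t-1})}\alpha+P_t\le\chi(r_t)+\omega(\bar e_t)+2^{1-J}M.$$

The gradient steps then pay for the term $\operatorname{tr}\mathbf A_n$ in Theorem 1.

**Lemma 6.** Let $Y=\big(\sigma\sum_{t=1}^N\|\tilde\eta_t-\eta_t\|^2_{\mathbf\Sigma^{-1}}\big)^{1/2}$. For all $n\le N$,

$$\sum_{t=1}^n\big(\bar\Delta_t-\Delta(y_t)\big)\ge\frac\gamma2\operatorname{tr}(\mathbf A_n-\mathbf A_0)-\Lambda(3\gamma)^{1+\nu}N^{\frac{1-\nu}2}-3\gamma Y-\gamma\sum_{t=1}^n\langle\tilde\eta_t,q_t\rangle.$$

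Together these results show that a stage with a suitable $\theta$ reduces the error by a constant factor.

**Lemma 7.** Let $1\le k\le2^{-19}N$, $\mathcal R_k(x^*)\le\rho$, and $\epsilon=2^{13}k\theta/N$. There are a number $\Gamma$, independent of $\theta$ and $y_0$, and a random variable $\mathcal E\ge0$ such that

$$\Gamma\lesssim\frac{\Lambda\rho^{1+\nu}}{N^{(1+3\nu)/2}}+2^{-J}M,\qquad\mathbb E\,\mathcal E\lesssim J(\sigma R)^p\theta^{1-p}+\sigma RN^{1/p-1},$$

with the following property. Whenever $\Delta(y_0)\le\epsilon$ and $\Gamma+\mathcal E\le\epsilon/32$, we have $\Delta(\bar x)\le\epsilon/4$ and $\mathcal R(\bar x)\le2^{15}R$.

### 4.2 General Accelerated Algorithm and its Convergence

We do not know the right $\rho$ and $\theta$, so we try a grid of values. Function values are unavailable, and we retain progress by the following procedure.

**Procedure Merge$(x,x')$.** Start from the segment $[x,x']$. For $j=1,\dots,J$, average $\lceil2^{-j}N\rceil$ stochastic gradients at the current midpoint. If the average has nonnegative inner product with $x'-x$, keep the half nearer to $x$. Otherwise keep the other half. Return the midpoint of the last segment.

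**Lemma 8.** If $\mathcal R(x),\mathcal R(x')\le2^{15}R$, then Merge makes at most $N+J$ calls. Its output $x''$ satisfies $\Delta(x'')\le\min\{\Delta(x),\Delta(x')\}+e$, where $e\ge0$ and $\mathbb Ee\lesssim2^{-J}M+\sigma RN^{1/p-1}$.

**Algorithm 2.** The inputs are $R$ and $K\ge2$.

1. Set $\ell=\lceil\log_2K\rceil$, $J=5\ell$, $N=\lfloor K/(161\ell^3)\rfloor$ and $\hat x=0$. If $N<2^{19}$, output $0$.
2. Average $N$ stochastic gradients at $0$ to get $\hat g$. Set $G=\max\{\langle\hat g,x\rangle:\mathcal R(x)\le R\}$. If $G=0$, output $0$.
3. For $i=0,\dots,\ell$, and within each $i$ for $j=1,\dots,J$:
   - compute $\bar x=\mathrm{Stage}(\hat x,\ 2^{-i}R,\ 2^{-j}NG)$;
   - if $\mathcal R(\bar x)\le2^{15}R$, replace $\hat x$ by $\mathrm{Merge}(\hat x,\bar x)$.
4. Output $\hat x$.

We can now state the main result.

**Theorem 2.** Let Assumptions 1–3 hold, let $R\ge\mathcal R(x^*)$, and put $\rho_k=\max\{\mathcal R_k(x^*),R/\sqrt K\}$. Algorithm 2 makes at most $K$ oracle calls. Its output satisfies $\mathcal R(\hat x)\le2^{15}R$ and

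$$\mathbb E\,\Delta(\hat x)\lesssim(\ln K)^9\min_{1\le k\le K}\left\{\frac{\Lambda\rho_k^{1+\nu}}{K^{(1+3\nu)/2}}+\sigma R\Big(\frac kK\Big)^{1-1/p}\right\}.\tag{10}$$

One further Merge removes the logarithmic loss relative to the previous rate.

**Corollary 1.** If $p=2$, then $\mathcal O(K)$ calls suffice to reach an expected error of at most an absolute constant times the smaller of the right-hand sides of (2) and (10).

### 4.3 Special Cases and Optimality

Suppose that $R$ is within a constant factor of $\mathcal R(x^*)$. Let $s=\|x^*\|^2/\mathcal R(x^*)^2\ge1$, which is the last column of Table 1. Then $\rho_k^2\le R^2\min\{1,s/k\}$ for $k\le K$.

**Exact gradients.** Here $\sigma$ can be taken arbitrarily small, and $k=K$ gives

$$\Delta(\hat x)\le\tilde{\mathcal O}\left(\frac{\Lambda R^{1+\nu}}{K^{(1+3\nu)/2}}\cdot\min\Big\{1,\frac sK\Big\}^{\frac{1+\nu}2}\right).$$

The last factor is the gain over (2). For AdaGrad it takes effect once $K$ exceeds the sparsity of $x^*$. For One-sided Shampoo it takes effect once $K$ exceeds $n$ times the stable rank of $X^*$.

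For full-matrix preconditioning, $s=1$ for every problem. In any dimension, the rate then improves from $K^{-2}$ to $\tilde{\mathcal O}(K^{-3})$ when $\nu=1$, and from $K^{-1/2}$ to $\tilde{\mathcal O}(K^{-1})$ when $\nu=0$.

**Stochastic gradients.** For $\nu=1$ and $p=2$, optimizing over $k$ gives

$$\mathbb E\,\Delta(\hat x)\le\tilde{\mathcal O}\left(\frac{s\Lambda R^2}{K^3}+\Big(\frac{s\Lambda R^2}{K^2}\Big)^{1/3}\Big(\frac{\sigma R}{\sqrt K}\Big)^{2/3}+\frac{\sigma R}{\sqrt K}\right).$$

For $s=1$ the middle term is a weighted geometric mean of the two main terms of (2). The gain is then polynomial whenever the first term of (2) exceeds the second by a power of $K$. We do not know whether the middle term is necessary.

**Lower bound.** The construction of Guzmán and Nemirovski (2015) shows that the rate for exact gradients cannot be improved.

**Theorem 3.** Let $\mathcal H$ satisfy Assumption 1 and contain an orthogonal projection whose rank lies in $[K+1,4K]$. Fix $\nu\in[0,1]$ and $\Lambda,R>0$. For every deterministic method that makes $K$ queries for exact values and gradients, there is a function satisfying Assumption 2, with a minimizer of norm $\|x^*\|=R$, on which

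$$\Delta(\hat x)\gtrsim\Lambda R^{1+\nu}K^{-(1+2\nu)}.$$

On these instances $\mathcal R(x^*)\le R$ and $\rho_K=R/\sqrt K$. Algorithm 2 is deterministic when the gradients are exact, so (10) with $k=K$ matches this bound up to logarithms.

# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

(i) The constant function $1$ gives $\mathbf I\in\mathcal H$, so $\Pi$ preserves the trace. It preserves $\mathbb S_+$ by continuity. Since $\mathcal H$ is closed under squares, it is closed under $\mathbf A\circ\mathbf B=\mathbf{AB}+\mathbf{BA}$. Therefore

$$2\mathbf{ABA}=\mathbf A\circ(\mathbf A\circ\mathbf B)-\mathbf A^2\circ\mathbf B\in\mathcal H.$$

For all $\mathbf B\in\mathcal H$ we then have $\langle\mathbf{AMA},\mathbf B\rangle=\langle\Pi(\mathbf M),\mathbf{ABA}\rangle=\langle\mathbf A\Pi(\mathbf M)\mathbf A,\mathbf B\rangle$. Since $\mathbf A\Pi(\mathbf M)\mathbf A\in\mathcal H$, the identity follows.

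(ii) For $\mathbf B\in\mathcal H\cap\mathbb S_+$ of unit trace, $\|x\|_{\mathbf B}^2=\langle\mathbf B,\Pi(xx^\top)\rangle\le\lambda_1(x)$. Equality holds for the normalized projection onto the top eigenspace. So $\mathcal R$ is the maximum of these seminorms, one of which is a multiple of $\|\cdot\|$. The stated inequality follows by Cauchy–Schwarz.

(iii) By (i), $\Pi(\mathbf A^{-1}gg^\top\mathbf A^{-1})=\mathbf A^{-1}\Pi(gg^\top)\mathbf A^{-1}\preceq\mathbf I$.

(iv) The first claim holds because the $\lambda_i(x)$ are nonnegative and sum to $\|x\|^2$. Let $\mathbf P\in\mathcal H$ be the spectral projection of $\Pi(xx^\top)$ for the eigenvalues greater than $\rho^2$. Its rank is less than $k$. Put $v=\mathbf Px$ and $u=x-v$. Then $\|v\|^2=\langle\mathbf P,\Pi(xx^\top)\rangle\le k\rho^2$, and (i) gives $\Pi(uu^\top)=(\mathbf I-\mathbf P)\Pi(xx^\top)(\mathbf I-\mathbf P)\preceq\rho^2\mathbf I$. ∎

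### A.2 Proof of Lemma 2

Expanding the squared Frobenius norm of $\mathbf B^{1/2}-\mathbf B^{-1/2}\mathbf M^{1/2}$ gives (3). The square root is operator monotone, so $\mathbf A\succeq\mathbf B$ and $\mathbf A^{-1}\preceq\mathbf B^{-1}$. Hence $\langle\mathbf A^{-1},\mathbf B^2\rangle\le\operatorname{tr}\mathbf B$, which is the left inequality in (4). The right one is (3) applied to the pair $(\mathbf B^2,\mathbf A)$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3

(i) The function $\phi$ is convex and $\phi'$ is $1$-Lipschitz. So $\psi$ is convex, and

$$\partial_w\psi=\mathbb E\big[U(\phi'(m+wU)-\phi'(m))\big]\in[0,w/3].$$

Integrating in $w$ gives the claim.

(ii) Since $\phi\ge-1/2$, we have $a\le1/2$. The function $m\mapsto\mathbb E\operatorname{hub}(m+wU)$ is even and convex, so it is smallest at $0$. By Jensen's inequality for $|U|$, that value is at least $\operatorname{hub}(w/2)$. Hence $-m\ge a+\operatorname{hub}(w/2)$.

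If $w\le2$, this gives $m^2\ge a\operatorname{hub}(w/2)=aw^2/8$. If $w>2$, then $\operatorname{hub}(w/2)\ge w/4$, so $m^2\ge w^2/16\ge aw^2/8$.

(iii) Direct calculation gives

$$H(m,w):=\mathbb E|m+wU|=\max_{|s|\le1}\big\{sm+w(1-s^2)/2\big\}.$$

In particular $\operatorname{hub}(y)=H(y,1)-1/2$. Thus $\psi(m,w)=m-\frac12+\mathbb E\,H(m+U',w)$, where $U'$ is an independent copy of $U$. It suffices to prove the inequality for $H$.

Write $m_{1,2}=m\pm b$ and $w_{1,2}=w\pm c$. Fix $s\in[-1,1]$ and let $\kappa=(1-s^2)/2$, so that $0\le\kappa\le\min\{1/2,1-|s|\}$. For $|\lambda|\le1$, use the admissible slopes $s\pm\lambda\kappa$ in the two maxima. This gives

$$\tfrac12H(m_1,w_1)+\tfrac12H(m_2,w_2)\ge sm+\kappa\big[w(1-\lambda^2\kappa/2)+\lambda(b-sc)\big].$$

Since $1-\lambda^2\kappa/2\ge\sqrt{1-\lambda^2}$, the maximum of the bracket over $\lambda$ is at least $\sqrt{w^2+(b-sc)^2}$. Moreover $b^2/2\le(b-sc)^2+c^2$, so

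$$w^2+(b-sc)^2\ge w_1w_2+b^2/2.$$

Maximizing over $s$ finishes the proof. ∎

### B.2 Proof of Lemma 4

Write $\Phi=\Phi_{t-1}(\cdot,\cdot\,;\mathbf C_t)$ and take any feasible $(\mu,\mathbf Q)$. Put

$$D=\Phi(\mu,\mathbf Q)-\Phi(\mu_t,\mathbf Q_t)\ge0,\qquad m=\langle h_t,\mu-\mu_t\rangle,\qquad w_0=\|h_t\|_{\mathbf Q_t},\qquad w=\|h_t\|_{\mathbf Q}.$$

We must show that $D\ge a:=-\psi(m,w)$. We may assume $a>0$, which forces $h_t\ne0$ and $w>0$.

Write $\mathbf Q_t=\mathbf T^2$ and $\mathbf Q=\mathbf T\mathbf Z^2\mathbf T$ with $\mathbf T,\mathbf Z\succ0$. Let $e=(\mu-\mu_t)/2$ and $\bar\mu=\mu_t+e\in\mathcal W$. Below, the *average* of a quantity is the mean of its values at $(\mu_t,\mathbf Q_t)$ and $(\mu,\mathbf Q)$. If some $\bar{\mathbf Q}\succ0$ makes $\Phi(\bar\mu,\bar{\mathbf Q})$ at most the average of $\Phi$ minus $65c$, then minimality of $(\mu_t,\mathbf Q_t)$ gives $D\ge130c$.

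*Case 1: $w\le w_0/2$.* Take $\bar{\mathbf Q}=\mathbf T\big(\frac{\mathbf I+\mathbf Z}2\big)^2\mathbf T$. Each $\|h_i\|_{\bar{\mathbf Q}}$ is at most its average by the triangle inequality. By Lemma 3(i), the same holds for each $\psi$-term. It also holds for the norm and trace terms of $\mathcal K$, because $\bar{\mathbf Q}\preceq(\mathbf Q_t+\mathbf Q)/2$.

The quantity $\ln\det\bar{\mathbf Q}$ exceeds its average by $\sum_j\ln\frac{(1+b_j)^2}{4b_j}$, where $b_j$ are the eigenvalues of $\mathbf Z$. All summands are nonnegative. Since $\|\mathbf{ZT}h_t\|\le\|\mathbf Th_t\|/2$, some $b_j$ is at most $1/2$. Thus $D\ge130\ln(9/8)>1/2\ge a$.

*Case 2: $w>w_0/2$.* Take $\mathbf G=\mathbf{TZT}$ and $\bar{\mathbf Q}=\mathbf G+\frac12ee^\top$. By Cauchy–Schwarz, $\|h\|_{\mathbf G}^2\le\|h\|_{\mathbf Q_t}\|h\|_{\mathbf Q}$ for all $h$. Hence Lemma 3(i) and (iii) show that each $\psi$-term is at most its average.

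We have $\mathbf G\preceq(\mathbf Q_t+\mathbf Q)/2$, so the trace term exceeds its average by at most $\frac12\|e\|^2_{\mathbf C_t^{-1}}$. The norm term is below its average by $\|e\|^2_{\mathbf C_t^{-1}}$, which compensates. Finally, $\ln\det\bar{\mathbf Q}$ exceeds its average by $\ln(1+\frac12\|e\|^2_{\mathbf G^{-1}})$. By Lemma 3(ii),

$$aw^2/8\le m^2=4\langle h_t,e\rangle^2\le4w_0w\|e\|^2_{\mathbf G^{-1}}\le8w^2\|e\|^2_{\mathbf G^{-1}}.$$

Therefore $D\ge130\ln(1+a/128)\ge130a/(128+a)\ge a$. ∎

### B.3 Proof of Theorem 1

Multiply $g_t$ and $\mathbf A_t$ by $\rho/\theta$, divide all points and $R$ by $\rho$, and divide $\mathbf Q$ by $\rho^2$. This reduces the claim to $\rho=\theta=1$. Let $V_t(\mathbf C)=\min\Phi_t(\cdot,\cdot\,;\mathbf C)$ and $g_t'=\mathbf A_{t-1}\mathbf A_t^{-1}g_t$.

*Lower bound on $V_n(\mathbf C_n)$.* Put $\mathbf D=\mathbf C_t-\mathbf C_{t+1}\succeq0$. Adding independent $\mathcal N(0,\mathbf D)$ noise to two distributions cannot increase their Kullback–Leibler divergence. Hence $\mathcal K(\mu,\mathbf Q+\mathbf D;\mathbf C_t)\le\mathcal K(\mu,\mathbf Q;\mathbf C_{t+1})$. With Lemma 3(i), this gives

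$$V_t(\mathbf C_t)\le V_t(\mathbf C_{t+1})+\frac16\sum_{i\le t}\|h_i\|^2_{\mathbf C_t-\mathbf C_{t+1}}.$$

We alternate this inequality with Lemma 4, starting from $V_0(\mathbf C_1)=0$, and obtain

$$V_n(\mathbf C_n)\ge-\frac16\sum_{t\le n}\|h_t\|^2_{\mathbf C_t-\mathbf C_n}=-\frac16\sum_{t\le n}\Big(\|g'_t\|^2_{\mathbf A_{t-1}^{-1}}-\|g_t'\|^2_{\mathbf A_{n-1}^{-1}}\Big).\tag{11}$$

*Upper bound on $V_n(\mathbf C_n)$.* Split $x=u+v$ by Lemma 1(iv), so that $\mu=(u,v)\in\mathcal W$. Let

$$\mathbf S=\sum_{t\le n}g_tg_t^\top,\qquad\mathbf Q=\operatorname{diag}\big(\mathbf A_{n-1}^{-1},(\mathbf I+\mathbf S)^{-1}\big),\qquad c=\operatorname{tr}\big(\mathbf S(\mathbf I+\mathbf S)^{-1}\big)\ge0.$$

Lemma 3(i) and $\psi(m,0)=\phi(m)$ give

$$V_n(\mathbf C_n)\le\sum_{t\le n}\Big(\phi(\langle h_t,\mu-\mu_t\rangle)+\tfrac16\|g_t'\|^2_{\mathbf A_{n-1}^{-1}}\Big)+\frac c6+65\Big(\|u\|^2_{\mathbf A_{n-1}}+\|v\|^2-c+\ln\det(\mathbf I+\mathbf S)\Big).$$

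Here $\|u\|^2_{\mathbf A_{n-1}}\le\operatorname{tr}\mathbf A_n$ and $\|v\|^2\le k$. Also,

$$\ln\det(\mathbf I+\mathbf S)\overset{(a)}\le\operatorname{tr}\mathbf S^{1/2}\overset{(b)}\le\tfrac12\operatorname{tr}\mathbf A_n+\tfrac12\langle\mathbf A_n^{-1},\Pi(\mathbf S)\rangle\overset{(c)}\le\operatorname{tr}\mathbf A_n,$$

where (a) uses $\ln(1+s^2)\le s$ for $s\ge0$, (b) uses (3) and $\mathbf A_n^{-1}\in\mathcal H$, and (c) uses (7). By $\mathbf A_{t-1}\preceq\mathbf A_t$, (7) and (4),

$$\|g_t'\|^2_{\mathbf A_{t-1}^{-1}}\le\|g_t\|^2_{\mathbf A_t^{-1}}\le2\operatorname{tr}(\mathbf A_t-\mathbf A_{t-1}).$$

Combining these estimates with (11) gives

$$-\sum_{t\le n}\phi(\langle h_t,\mu-\mu_t\rangle)\le65k+131\operatorname{tr}\mathbf A_n.$$

*Removing the clipping.* By Lemma 1(ii) and (iii), and since $\mathcal R(u-u_t)\le2$,

$$|\langle g_t,x-z_t\rangle-\langle h_t,\mu-\mu_t\rangle|=|\langle(\mathbf A_t-\mathbf A_{t-1})\mathbf A_t^{-1}g_t,\,u-u_t\rangle|\le2\operatorname{tr}(\mathbf A_t-\mathbf A_{t-1}).$$

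The function $\phi$ is $2$-Lipschitz. Replacing its arguments by $\langle g_t,x-z_t\rangle$ therefore costs at most $4\operatorname{tr}\mathbf A_n$ in total. ∎

## C Proofs for Section 4

Davis's inequality (Davis, 1970) states that real martingale differences $\xi_t$ satisfy $\mathbb E\max_n|\sum_{t\le n}\xi_t|\lesssim\mathbb E(\sum_t\xi_t^2)^{1/2}$. For $p\in(1,2]$, the inequality $\|\cdot\|_2\le\|\cdot\|_p$ and Jensen's inequality then give

$$\mathbb E\max_n\Big|\sum_{t\le n}\xi_t\Big|\lesssim\Big(\sum_t\mathbb E|\xi_t|^p\Big)^{1/p}.\tag{12}$$

### C.1 Proof of Lemma 5

We drop the index $t$ and write $y=y_{t-1}$. Let $s(\tau)=\langle\nabla f(x(\tau)),z-x(\tau)\rangle$, with $\pi$-average $\bar s$. Since $x(\tau)-y=\alpha\tau(z-x(\tau))$, convexity gives $f(x(\tau))-f(y)\le\alpha\tau s(\tau)$. On the support of $\pi$ we have $|\tau-\bar\tau|\le2^{1-J}$ and $|s(\tau)|\le M$. Therefore

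$$(\bar\Delta-\Delta(y))/\alpha\le\bar\tau\bar s+2^{1-J}M.\tag{13}$$

Convexity also gives $r\ge\bar s+\bar\Delta$. In each of the three outcomes of Search,

$$(\tau-\bar\tau)\big(\bar s+\bar e+\theta(\bar\tau-1)\big)\ge0\qquad\text{for all }\tau\in[0,2].$$

Hence, for every $\tau\in[0,2]$,

$$\begin{aligned}\tau r+\tfrac\theta2(\tau-1)^2&\overset{(a)}\ge\bar\tau\bar s+\tau\bar\Delta+\tfrac\theta2(\tau-\bar\tau)^2+\tfrac\theta2(\bar\tau-1)^2-|\tau-\bar\tau||\bar e|\\&\overset{(b)}\ge\bar\tau\bar s+\tau\bar\Delta+\tfrac\theta8(\tau-1)^2+\tfrac\theta4(\bar\tau-1)^2-\omega(\bar e)\\&\overset{(c)}\ge\bar\tau\bar s+P-\omega(\bar e).\end{aligned}$$

Here (a) uses the two preceding inequalities. Step (b) uses $|\tau-\bar\tau||\bar e|\le\frac\theta4(\tau-\bar\tau)^2+\omega(\bar e)$ and $a^2+b^2\ge(a+b)^2/2$. Step (c) treats $\tau\ge1/2$ and $\tau<1/2$ separately. Minimizing over $\tau$ and using (8) and (13) proves the lemma. ∎

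### C.2 Proof of Lemma 6

We have

$$\begin{aligned}\langle\tilde g_t,q_t\rangle&\overset{(a)}\ge\|g_t\|^2_{\hat{\mathbf A}_t^{-1}}-\tfrac12\|q_t\|^2_{\mathbf A_t}-\tfrac12\|d_t\|^2_{\mathbf A_t^{-1}}\\&\overset{(b)}\ge\tfrac12\|g_t\|^2_{\hat{\mathbf A}_t^{-1}}-\tfrac12\operatorname{tr}(\mathbf A_t-\hat{\mathbf A}_t)-\tfrac12\|d_t\|^2_{\mathbf A_t^{-1}}\\&\overset{(c)}\ge\tfrac12\operatorname{tr}(\mathbf A_t-\mathbf A_{t-1})-\tfrac32\|d_t\|^2_{\mathbf A_t^{-1}}.\end{aligned}\tag{14}$$

Here (a) is Young's inequality, and (b) uses Lemma 1(ii) with $\mathcal R(q_t)\le1$. Step (c) uses the left inequality in (4) for the pairs $(\hat{\mathbf A}_t,\mathbf A_{t-1})$ and $(\mathbf A_t,\hat{\mathbf A}_t)$.

Let $\mathbf M_t=\Pi(\sum_{i\le t}d_id_i^\top)$ and $\mathbf B_t=(\mathbf A_0^2+\mathbf M_t)^{1/2}\preceq\mathbf A_t$. For every $\mathbf B\in\mathcal H\cap\mathbb S_{++}$,

$$\sum_{t\le n}\|d_t\|^2_{\mathbf A_t^{-1}}\overset{(a)}\le2\operatorname{tr}(\mathbf B_n-\mathbf A_0)\overset{(b)}\le2\operatorname{tr}\mathbf M_n^{1/2}\overset{(c)}\le\operatorname{tr}\mathbf B+\sum_{t\le n}\|d_t\|^2_{\mathbf B^{-1}},$$

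where (a) uses $\mathbf A_t^{-1}\preceq\mathbf B_t^{-1}$ and (4), (b) holds because $\mathbf A_0$ is a multiple of $\mathbf I$, and (c) uses (3).

Write $d_t=a_t+(\tilde\eta_t-\eta_t)$ with $a_t=\nabla f(y_t)-\bar g_t$. The formula $\|a\|^2_{\mathbf B^{-1}}=\max_x\{2\langle a,x\rangle-\|x\|^2_{\mathbf B}\}$ implies

$$\|a+b\|^2_{(\mathbf B'+\mathbf B'')^{-1}}\le\|a\|^2_{(\mathbf B')^{-1}}+\|b\|^2_{(\mathbf B'')^{-1}}.$$

Taking $\mathbf B=c_1\mathbf L+c_2\mathbf\Sigma$ and the infimum over $c_1,c_2>0$, we get

$$\sum_{t\le n}\|d_t\|^2_{\mathbf A_t^{-1}}\le2X+2Y,\qquad X=\Big(\Lambda\sum_{t\le n}\|a_t\|^2_{\mathbf L^{-1}}\Big)^{1/2}.\tag{15}$$

It remains to bound $X$. Let $D_t=\bar\Delta_t-\Delta(y_t)-\gamma\langle\nabla f(y_t),q_t\rangle$, which is nonnegative by convexity. For all $x$ and $h$, Assumption 2 gives

$$f(y_t)+\langle\nabla f(y_t),x+h-y_t\rangle\le f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\Lambda^{\frac{1-\nu}2}\|h\|_{\mathbf L}^{1+\nu}.$$

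Averaging over $x=x_t(\tau)$ yields $\langle a_t,h\rangle\le D_t+\Lambda^{\frac{1-\nu}2}\|h\|^{1+\nu}_{\mathbf L}$.

If $X>0$, choose $h=3\gamma\Lambda\mathbf L^{-1}a_t/X$ in round $t$. The squared $\mathbf L$-norms of these vectors sum to $(3\gamma)^2\Lambda$. Summing over $t$ and applying Hölder's inequality gives

$$3\gamma X\le\sum_{t\le n}D_t+\Lambda(3\gamma)^{1+\nu}N^{\frac{1-\nu}2}.\tag{16}$$

This also holds if $X=0$. Now sum the identity

$$\bar\Delta_t-\Delta(y_t)=D_t+\gamma\langle\tilde g_t,q_t\rangle-\gamma\langle\tilde\eta_t,q_t\rangle$$

over $t\le n$ and apply (14)–(16). ∎

### C.3 Proof of Lemma 7

Let $\zeta_t=\langle\eta_t,z_t-x^*\rangle$. Define $\Gamma$ and $\mathcal E$ by

$$N\Gamma=\alpha^{-1}\Lambda(3\gamma)^{1+\nu}N^{\frac{1-\nu}2}+2^{1-J}NM,$$

$$N\mathcal E=\sum_{t\le N}\big(\omega(\bar e_t)+\omega(\zeta_t)\big)+\max_{n\le N}\Big|\sum_{t\le n}\chi'(r_t)\zeta_t\Big|+270\rho\Big(3Y+\max_{n\le N}\Big|\sum_{t\le n}\langle\tilde\eta_t,q_t\rangle\Big|\Big).$$

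*Size of the errors.* The bound on $\Gamma$ follows from the values of $\alpha$ and $\gamma$.

The number $|\bar e_t|$ is at most the largest of at most $J+2$ search errors. So (6) gives $\mathbb E|\bar e_t|^p\lesssim J(\sigma R)^p$.

The quantities $\pi_t$, $z_t$ and $r_t$ are determined before the samples in $g_t$ are drawn. Hence $\eta_t$ is conditionally centered, $\mathbb E\|\eta_t\|^p_{\mathbf\Sigma^{-1}}\le\sigma^{p/2}$ by convexity, and $\mathbb E|\zeta_t|^p\le(2\sigma R)^p$. Since $\omega(e)\le2|e|^p\theta^{1-p}$, the first sum has expectation $\lesssim NJ(\sigma R)^p\theta^{1-p}$.

The vector $q_t$ is determined before $\tilde g_t$ is drawn, so both maxima are maxima of martingales. We bound them by (12), using $0\le\chi'\le2$ and $\mathcal R(q_t)\le1$. The inequality $\|\cdot\|_2\le\|\cdot\|_p$ also gives $\mathbb EY\le2\sigma N^{1/p}$. Since $\rho\le R$, these terms together have expectation $\lesssim\sigma RN^{1/p}$.

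*Pathwise inequality.* The derivative $\chi'$ takes values in $[0,2]$ and is $(1/\theta)$-Lipschitz. Thus

$$\chi(r_t)\le\chi(\langle g_t,z_t-x^*\rangle)-\chi'(r_t)\zeta_t+\omega(\zeta_t).$$

Insert this into Lemma 5 and sum over $t\le n$. Then apply Theorem 1 with $x=x^*$, and Lemma 6 divided by $\alpha$. The terms with $\operatorname{tr}\mathbf A_n$ cancel because $\gamma/(2\alpha)=135\rho$. Since $\rho\operatorname{tr}\mathbf A_0=\theta$, we obtain for $0\le n\le N$ that

$$\frac{\Delta(y_n)}\alpha+\sum_{t\le n}P_t\le\frac{\Delta(y_0)}\alpha+200k\theta+N(\Gamma+\mathcal E)\le\frac{N\epsilon}{16}+\frac{N\epsilon}{32}+\frac{N\epsilon}{32}=\frac{N\epsilon}8.\tag{17}$$

The second inequality holds on the event in the statement, which we assume from now on.

*Function value.* By (17), $\Delta(y_n)\le2\epsilon$ for all $n$. Lemma 5 and $\chi\le\theta/2\le N\epsilon/32$ then give

$$\bar\Delta_t\le2\epsilon+\alpha\big(\theta/2+N(\Gamma+\mathcal E)\big)\le3\epsilon.$$

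The condition $k\le2^{-19}N$ means that $\epsilon\le\theta/64$. So the minimum in $P_t$ equals $\bar\Delta_t/2$. By convexity and (17), $\Delta(\bar x)\le\frac1N\sum_t\bar\Delta_t\le\epsilon/4$.

*Norm.* By (17), $\sum_t(\bar\tau_t-1)^2\le N\epsilon/(2\theta)\le N/128$. Hence $\sum_t|\bar\tau_t-1|\le N/4$, and $\sum_{i\le t}\bar\tau_i\ge N/4$ for $t\ge N/2$.

Since $\mathcal R(z_t)\le R$ and $(1+\alpha\tau)^{-1}\le1-\alpha\tau/2$ on $[0,2]$,

$$(\mathcal R(x_t)-R)_+\le\exp(-\alpha\bar\tau_t/2)\,(\mathcal R(y_{t-1})-R)_+.$$

Together with $\mathcal R(y_t)\le\mathcal R(x_t)+\gamma$, this gives

$$\mathcal R(x_t)\le R+N\gamma+2^{15}R\exp\Big(-\frac\alpha2\sum_{i\le t}\bar\tau_i\Big).$$

The exponential is always at most $1$, and it is at most $\exp(-2)<1/2$ for at least half of the indices. Therefore $\mathcal R(\bar x)\le4321R+\frac34\cdot2^{15}R\le2^{15}R$. ∎

### C.4 Proof of Lemma 8

Let $h(s)=f(x+s(x'-x))$ on $[0,1]$. Let $I_j$ be the interval kept at step $j$, and let $e_j$ be the error of the estimated slope at the midpoint $m$ of $I_{j-1}$. By convexity, every discarded point $s$ satisfies $h(s)\ge h(m)-2^{-j}|e_j|$. Since $m\in I_j$,

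$$\min_{I_j}h\le\min_{I_{j-1}}h+2^{-j}|e_j|.$$

By (5), $h$ is $M$-Lipschitz. So the claim holds with $e=2^{-J}M+\sum_j2^{-j}|e_j|$. By (6) and (12),

$$\mathbb E|e_j|\lesssim\sigma R(2^{-j}N)^{1/p-1}\le2^{j/2}\sigma RN^{1/p-1},$$

and the series $\sum_j2^{-j/2}$ converges. The number of calls is $\sum_j\lceil2^{-j}N\rceil\le N+J$. ∎

### C.5 Proof of Theorem 2

Note first that for every $k$,

$$\Lambda\rho_k^{1+\nu}K^{-(1+3\nu)/2}\ge\Lambda R^{1+\nu}K^{-3}.\tag{18}$$

If $N<2^{19}$, then $K$ is bounded by an absolute constant, and (10) follows from $\Delta(0)\le\Lambda R^{1+\nu}$. So assume $N\ge2^{19}$. The number of calls is at most

$$N+(\ell+1)J\big((J+6)N+J\big)\le161\ell^3N\le K.$$

The bound $\mathcal R(\hat x)\le2^{15}R$ holds throughout, because Merge returns a convex combination of two such points.

*Step 1: errors outside the stages.* By convexity, $\Delta(0)\le G+e_0$ with $e_0=|\langle\hat g-\nabla f(0),x^*\rangle|$. Let $e$ be the sum of $e_0$ and the errors of all Merge calls. By (5), (6), (12) and Lemma 8,

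$$\mathbb EG\le M+\sigma R,\qquad\mathbb Ee\lesssim\ell^2\big(MK^{-5}+\sigma RN^{1/p-1}\big).\tag{19}$$

At all times $\Delta(\hat x)\le G+e$. Once a point $\bar x$ has been merged, $\Delta(\hat x)\le\Delta(\bar x)+e$ at all later times. If $G=0$, the final error is at most $e$, so we consider $G>0$.

*Step 2: a pathwise bound.* Fix $k\le k_0:=\lfloor2^{-19}N\rfloor$. Choose $i\in\{0,\dots,\ell\}$ such that $\rho=2^{-i}R\in[\rho_k,2\rho_k]$. Consider the $J$ stages with this $i$. In stage $j$, Lemma 7 applies with

$$\theta_j=2^{-j}NG,\qquad\epsilon_j=2^{13-j}kG,$$

and a random error $\mathcal E_j$. Call stage $j$ *good* if $2e\le\epsilon_j$ and $\Gamma+\mathcal E_j\le\epsilon_j/32$. Let $j_*$ be the first stage that is not good, or $J+1$ if all are good.

We claim that for each $j\le j_*$, the bound $\Delta(\hat x)\le\epsilon_j/2+e$ holds at all times after the first $j-1$ of these stages and their merges. For $j=1$ this follows from $G\le\epsilon_1/2$. Suppose it holds for some $j<j_*$. Then stage $j$ starts with error at most $\epsilon_j$. By Lemma 7, its output passes the norm test and has error at most $\epsilon_j/4=\epsilon_{j+1}/2$. Step 1 now gives the claim for $j+1$.

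Let $\bar\epsilon=\sigma R(k/N)^{1-1/p}$. By the definition of $j_*$, the final output satisfies

$$\Delta(\hat x)\le\frac{\epsilon_{j_*}}2+e\lesssim e+\epsilon_{J+1}+\Gamma+\bar\epsilon+\sum_{j=1}^J\mathcal E_j\,\mathbf 1\{\epsilon_j\ge\bar\epsilon\}.\tag{20}$$

*Step 3: expectation.* The event $\{\epsilon_j\ge\bar\epsilon\}$ depends only on $G$, and on it $\theta_j\ge2^{-13}N\bar\epsilon/k$. Conditioning on the history before stage $j$ and using Lemma 7,

$$\mathbb E\big[\mathcal E_j\mathbf 1\{\epsilon_j\ge\bar\epsilon\}\big]\lesssim J(\sigma R)^p\Big(\frac k{N\bar\epsilon}\Big)^{p-1}+\sigma RN^{1/p-1}\le(J+1)\bar\epsilon.$$

Also $\epsilon_{J+1}\le GK^{-4}$. Inserting these bounds and (19) into (20) gives

$$\mathbb E\,\Delta(\hat x)\lesssim\frac{\Lambda\rho_k^{1+\nu}}{N^{(1+3\nu)/2}}+\ell^2\sigma R\Big(\frac kN\Big)^{1-1/p}+\frac{\ell^2\Lambda R^{1+\nu}}{K^4}.$$

Using $N\gtrsim K/\ell^3$ and (18), we conclude that for all $k\le k_0$,

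$$\mathbb E\,\Delta(\hat x)\lesssim\ell^6\left(\frac{\Lambda\rho_k^{1+\nu}}{K^{(1+3\nu)/2}}+\sigma R\Big(\frac kK\Big)^{1-1/p}\right).\tag{21}$$

*Step 4: larger $k$.* Let $k_0<k\le K$. Since $k\rho_k^2$ is nondecreasing in $k$, we have $\rho_{k_0}^2\le(K/k_0)\rho_k^2\lesssim\ell^3\rho_k^2$. Applying (21) with $k_0$ therefore gives the bound for $k$, with $\ell^9$ in place of $\ell^6$. ∎

### C.6 Proof of Corollary 1

We use Theorem 5 of Kovalev (2026). Its hypotheses are as follows.

- $\mathcal H$ contains $\mathbf I$, is closed under $(\mathbf A,\mathbf B)\mapsto\mathbf{ABA}$, and satisfies $\Pi(\mathbb S_{++})\subset\mathbb S_{++}$.
- For some $\mathbf B\in\mathcal H\cap\mathbb S_{++}$ of unit trace, $f$ is convex and $(\Lambda',\nu)$-Hölder smooth in $\|\cdot\|_{\mathbf B}$.
- The noise is centered and satisfies $\mathbb E\|\eta\|^2_{\mathbf B^{-1}}\le\sigma'^2$.

The theorem states that, for any $\delta>0$, Algorithm 2 of that paper uses $2(K+1)$ calls and returns a point of the ball $\{\mathcal R\le R\}$. Its expected error over this ball obeys (2) with $\Lambda'$ and $\sigma'$.

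By Lemma 1(i), these hypotheses hold with $\mathbf B=\frac12(\mathbf L/\Lambda+\mathbf\Sigma/\sigma)$, $\Lambda'\lesssim\Lambda$ and $\sigma'=\sqrt2\sigma$. Merge that point with the output of our Algorithm 2, using $K$ in place of $N$. By Lemma 8, the additional expected error is $\lesssim\Lambda R^{1+\nu}K^{-5}+\sigma R/\sqrt K$. Up to a constant, this is at most the right-hand side of (2), and by (18) also that of (10). ∎

### C.7 Proof of Theorem 3

Let $\mathbf P\in\mathcal H$ be the given projection. Put $T=K+1$, $c=R/\sqrt T$ and $\beta=c/(7T)$. Fix $T$ orthonormal vectors in the range of $\mathbf P$, and treat the output of the method as query number $T$.

At query $x_t$, choose $v_t$ among the unused vectors and their negatives so as to maximize $\langle v_t,x_t\rangle$. Define

$$h_t(x)=\max\Big\{-c,\ \max_{i\le t}\big(\langle v_i,x\rangle-3\beta i\big)\Big\},\qquad f_t(x)=\min_y\Big\{h_t(y)+\frac{\|y-x\|^2}{2\beta}\Big\}.$$

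Answer the query according to $af_t$, where $a=\frac14\Lambda\beta^\nu(8K)^{-(1+\nu)/2}$. The final function is $f=af_T$.

*Consistency.* For $i>t$ we have $\langle v_i,x_t\rangle\le\langle v_t,x_t\rangle$. So $h_T=h_t$ within distance $3\beta/2$ of $x_t$. Both functions are $1$-Lipschitz, so the minima defining $f_T(x)$ and $f_t(x)$ are attained within distance $\beta$ of $x$. Hence $f_T=f_t$ near $x_t$, and all answers agree with $f$.

*Smoothness.* The Moreau envelope $f_T$ is convex, $1$-Lipschitz and $(1/\beta)$-smooth, and it depends only on $\mathbf Px$. With $r=\|\mathbf P(y-x)\|$, its Bregman divergence between $x$ and $y$ is at most

$$\min\{2r,\ r^2/(2\beta)\}\le2\beta^{-\nu}r^{1+\nu}.$$

The operator $\mathbf L=\frac\Lambda2(\mathbf P/\operatorname{rank}\mathbf P+\mathbf I/\dim\mathcal X)$ lies in $\mathcal H\cap\mathbb S_{++}$ and has trace $\Lambda$. It satisfies $\|y-x\|^2_{\mathbf L}\ge\Lambda r^2/(8K)$. By the choice of $a$, Assumption 2 holds.

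*Error.* The point $x^*=-c\sum_iv_i$ has norm $R$, and $f_T(x^*)=-c=\min f_T$. Since $\langle v_T,x_T\rangle\ge0$,

$$f_T(x_T)\ge h_T(x_T)-\beta/2\ge-3\beta T-\beta/2\ge-c/2.$$

Thus $\Delta(x_T)\ge ac/2\gtrsim\Lambda R^{1+\nu}K^{-(1+2\nu)}$. ∎
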